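# Relatively Robust Menus of Lotteries with Fewer Options Than Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker has $n$ continuous nonnegative criteria on a compact action set and does not know how they will be weighted. Weber (2026) showed how to evaluate and compute the single decision with the best worst-case ratio of achieved to optimal weighted score. We extend his results to menus of $k\le n$ options, one of which is picked once the weights are known, and we determine what a menu can guarantee when its options may be lotteries. The best ratio that $k$ lotteries can secure in every problem is of order $\min\{k/(n\ln 2k),\,1/\sqrt n\}$. It equals $(1+o(1))\,k/(n\ln k)$ when $k\to\infty$ with $k=o(\sqrt n\ln n)$. A local search on the product of the criterion-specific performance ratios leads to Pareto-efficient menus that attain these rates. For a convex action set and concave criteria, no randomization is needed. In particular, on the order of $\sqrt n\ln n$ lotteries are necessary and sufficient to guarantee the ratio $1/(6\sqrt n)$, whereas earlier constructions of that quality use more than $n$ options.

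**Keywords:** menus • multicriteria decisions • Nash product • relative regret • weight ambiguity

## 1. Introduction

When the weights of several criteria are unknown, a decision can be judged by the fraction of the optimal weighted score that it secures under the least favorable weighting. The main results of Weber (2026) make this *performance index* operational. The worst weighting always sits at a vertex of the weight simplex, and maximizing a slightly augmented index yields an efficient decision that is optimal up to any given tolerance. These results leave open how large the guarantee is. With $n$ criteria it can be as low as $1/n$, even if the decision may be randomized.

An organization can often do better by preparing a short menu and choosing from it after priorities have become clear. We therefore pass from one decision to $k\le n$ options, each of which may be a lottery over decisions. Both of Weber's results extend to this setting by standard arguments (Propositions 1 and 2). Our main contribution is the guarantee itself. Let $1/\Gamma(n,k)$ be the largest index that $k$ lotteries can secure in every problem with $n$ criteria. We prove that

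$$
\frac nk\,(\ln k-19\ln\ln k)\ \le\ \Gamma(n,k)\ \le\ \frac nk\,(\ln k+3)+5\sqrt n .
$$

The upper bound holds for all $1\le k\le n$ and is constructive. The lower bound holds for $k_0\le k\le n$, where $k_0$ is an absolute constant. Together with two elementary lower bounds, this determines the order of $\Gamma(n,k)$ for all $k\le n$, and its leading constant when $k\to\infty$ with $k=o(\sqrt n\ln n)$ (Proposition 5).

One might expect $k$ options to improve the guarantee $k$-fold, as they do when a fixed budget is divided among the criteria. In the range just described, the worst-case gain is only about $k/\ln k$. From $k\approx\sqrt n\ln n$ up to $k=n$, further options improve the guarantee by no more than a constant factor.

### 1.1. Practical Examples

Short menus are natural when criteria are numerous and options are costly to maintain.

- *Investment plans:* A pension provider offers a few funds to savers who weight many financial and sustainability scores differently. A lottery is simply a portfolio.
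- *Contingency plans:* An agency rehearses a few ways to divide its resources among many districts, before it learns where the need is greatest.

### 1.2. Literature

**1.2.1. Single Decisions.** Weber's index, the smallest criterion-specific performance ratio, also underlies the bargaining solution of Kalai and Smorodinsky (1975). Its augmentation is a form of the Tchebycheff method of Steuer and Choo (1983). Lin et al. (2024) extend Tchebycheff scalarization to small sets of solutions, so that each single criterion is well served by some member. Example 1 shows that this need not protect against mixtures of criteria.

**1.2.2. Large Menus.** One minus the index of a menu is the maximum regret ratio of Nanongkai et al. (2010). For fixed $n$, its optimal worst-case value decays like $k^{-2/(n-1)}$ (Agarwal et al. 2017, Xie et al. 2018). Recent constructions achieve small errors or constant factors with size bounds that are exponential in $n$ (Compton et al. 2026, Kim et al. 2026). The $n$ maximizers of the individual criteria guarantee $1/n$ (Soma and Yoshida 2017).

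The closest results concern the ratio $1/\sqrt n$. Barvinok (2014, Lemma 3.1) obtains the guarantee $1/(3\sqrt n)$ with $4n$ points of any compact set. For convex sets, Ben-Tal et al. (2020) obtain the same order with $n+1$ points, and they show that polynomially many points cannot improve the exponent $1/2$. We know of no earlier general guarantee of higher order than $1/n$ for menus of size $k=o(n)$, and of no earlier bound exhibiting the factor $\ln k$.

**1.2.3. Methods.** Our objective adapts the product of Nash (1950) to menus. Local search on a logarithmic welfare function is familiar from fair allocation (Fain et al. 2018). Covering most criteria with one central point and treating the rest separately follows Ben-Tal et al. (2020). The main lower bound combines the equal-revenue distribution of auction theory, Maurey's sampling argument (Pisier 1981), and an alteration step like those used for packing programs (Bansal et al. 2012). The square-root lower bound uses the standard polynomial design (Nisan and Wigderson 1994), much as Jia et al. (2005) do for universal set cover.

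### 1.3. Outline

Section 2 defines menus and represents their performance index. Section 3 constructs robust menus and shows that their guarantee is best possible in the sense described above. Section 4 treats finite action sets and scenario reduction, and Section 5 concludes. Proofs are in the appendix.

## 2. Basic Framework

Let $\mathcal X$ be a nonempty compact subset of a Euclidean space, and let $\mathcal N=\{1,\dots,n\}$. A *problem* consists of $\mathcal X$ and a continuous map $f=(f_1,\dots,f_n):\mathcal X\to\mathbb R^n_+$ with $f_i^*=\max_{\mathcal X}f_i>0$ for all $i\in\mathcal N$. Weber's assumptions imply these.

### 2.1. Decision Problem

A lottery over decisions is identified with its vector of expected scores, which lies in the compact set $\mathcal Y=\operatorname{co}f(\mathcal X)$. A *menu of size $k$* is a tuple $Z=(z^1,\dots,z^k)\in\mathcal Y^k$ of *options*. For $w\in\mathbb R^n_+$, write
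$$F^*(w)=\max_{x\in\mathcal X}w\cdot f(x).$$
This benchmark is positive for $w\neq0$, and no lottery exceeds it.

**Remark 1.** (i) If $\mathcal X$ is convex and each $f_i$ is concave, every lottery is weakly dominated by its mean decision. Our guarantees then hold for deterministic menus. Our lower bounds also hold within this class, because the lotteries on a finite action set form a convex action set with linear criteria.

(ii) Convexity or randomization is indispensable for $k<n$. Suppose the outcomes are the unit vectors $e_1,\dots,e_n$ and $(\delta,\dots,\delta)$, with $\delta>0$ small. Any $k<n$ pure decisions omit some $e_i$, and so they secure at most the fraction $\delta$ of criterion $i$.

### 2.2. Performance Index

Let $\Delta$ be the unit simplex in $\mathbb R^n$. The *performance ratio* and the *performance index* of a menu are
$$
\varphi(Z|w)=\frac{\max_j\, w\cdot z^j}{F^*(w)},\qquad \rho(Z)=\min_{\lambda\in\Delta}\varphi(Z|\lambda).
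$$
The ratio does not change when $w\ne0$ is rescaled. The index is continuous and nondecreasing in each option, and we denote its maximum on $\mathcal Y^k$ by $\rho_k^*$. We also write
$$m_i=\max_j z_i^j,\qquad \phi_i(Z)=m_i/f_i^*$$
for the best score on criterion $i$ and the associated *criterion-specific performance ratio*. A menu is *positive* if all $m_i>0$.

**Proposition 1.** *For every menu $Z$ of size $k$, the minimum defining $\rho(Z)$ is attained at a weight with at most $k$ positive components. If $Z$ is positive, then*
$$
\frac1{\rho(Z)}=\max_{x\in\mathcal X}\ \min\Big\{\sum_{j=1}^k a_j:\ a\in\mathbb R^k_+,\ \sum_{j=1}^k a_jz^j\ge f(x)\Big\}.\tag{1}
$$

For $k=1$ this gives $\rho=\min_i\phi_i$, which is Weber's Proposition 2. Equation (1) is essentially known: it is the dual form of the linear programs used to evaluate regret ratios (Nanongkai et al. 2010; see also Soma and Yoshida 2017). For $k>1$, the ratios $\phi_i$ no longer determine the index.

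**Example 1.** Let $d\ge k\ge2$. The criteria are the cells of a $k\times k$ grid and $k(d-1)$ additional ones. The outcomes are the indicator vectors of the rows, of the columns, and of the single additional criteria. Divide the $kd$ actions other than the columns into $k$ groups of size $d$, and let each option be the uniform lottery on a group. Then $\phi_i=1/d$ for all $i$. This maximizes $\min_i\phi_i$, because every action has total score one on the $kd$ diagonal and additional criteria.

If all rows share a group, Equation (1) gives $\rho=1/d$. If each group contains one row, a weight with $l$ positive components yields a ratio of at least $1/(ld)$, and the uniform weight on a column yields $1/(kd)$. Thus the support size $k$ in Proposition 1 cannot be reduced. Moreover, when $d$ is much larger than $k$, a maximizer of $\min_i\phi_i$ may have an index of only about $1/n$.

## 3. Robust Menus

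### 3.1. Efficiency and Augmentation

Let the set $\mathcal Z$ of admissible options be either $f(\mathcal X)$ or $\mathcal Y$. An option is *efficient* if no other element of $\mathcal Z$ is at least as large in every component. A menu is *robust* if it maximizes $\rho$ on $\mathcal Z^k$ and all its options are efficient. Put
$$
\mu(Z)=\frac1n\sum_{i\in\mathcal N}\sum_{j=1}^k\frac{z_i^j}{f_i^*},\qquad \Phi_\varepsilon=(1-\varepsilon)\rho+\varepsilon\mu .
$$

**Proposition 2.** *For $\varepsilon\in(0,1]$, let $Z_\varepsilon$ maximize $\Phi_\varepsilon$ on $\mathcal Z^k$. Then all options of $Z_\varepsilon$ are efficient, and $\rho(Z_\varepsilon)\ge\max_{\mathcal Z^k}\rho-\varepsilon\max_{\mathcal Z^k}\mu$. Every accumulation point of $Z_\varepsilon$ as $\varepsilon\to0^+$ is robust.*

For $k=1$ and $\mathcal Z=f(\mathcal X)$, this recovers Weber's Proposition 4, as well as his Proposition 3 read as a statement about accumulation points. From now on, $\mathcal Z=\mathcal Y$.

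### 3.2. Computation

Proposition 2 does not bound the optimal index, and it requires optimizing all options jointly. We now give a method that changes one option at a time and has an explicit guarantee. It replaces the minimum of the criterion-specific ratios by their product, with logarithm
$$W(Z)=\sum_{i\in\mathcal N}\ln\phi_i(Z)\le0 .$$

Consider a positive menu $Z$ of size $h\le n$, and set $b=n/h$. Assign each criterion $i$ to one option that attains $m_i$. This partitions $\mathcal N$ into possibly empty classes $B_1,\dots,B_h$, the smallest of which has at most $b$ elements. For $x\in\mathcal X$ and $\eta\in\mathcal E=\{l/(b+l):l\in\mathcal N\}$, define
$$
u_i(x)=\frac{f_i(x)}{m_i},\qquad D(x,\eta)=\sum_{i\in\mathcal N}\ln\max\{1,\eta u_i(x)\}+b\ln(1-\eta).
$$
We call $Z$ *stable* if $D\le1/11$ on $\mathcal X\times\mathcal E$. Testing stability amounts to maximizing the continuous function $\max_{\eta\in\mathcal E}D(\cdot,\eta)$ on $\mathcal X$.

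**Exchange procedure.** Find a maximizer $x^i$ of each $f_i$, and start with $h$ copies of $\frac1n\sum_i f(x^i)$. As long as some pair has $D(x,\eta)>1/11$, take an option $z^j$ with a smallest class and replace it by $(1-\eta)z^j+\eta f(x)$.

**Lemma 1.** *An exchange raises $W$ by at least $D(x,\eta)$. Hence every maximizer of $W$ on $\mathcal Y^h$ is stable, and the procedure reaches a stable menu after at most $11n\ln n$ exchanges.*

Stability limits how far any decision can outperform the menu on several criteria at once.

**Lemma 2.** *Let $Z$ be a stable menu of size $h\le n$, let $b=n/h$, and let $x\in\mathcal X$. Arrange the ratios $u_i(x)$ as $u_{(1)}\ge\dots\ge u_{(n)}$. Then, for all $r\in\mathcal N$,*
$$
u_{(r)}\le3\Big(1+\frac br\Big)\qquad\text{and}\qquad\sum_{l=1}^r u_{(l)}\le b(\ln r+3)+r+\frac12 .
$$

If $k\le4\sqrt n$, we use a stable menu of size $k$. Otherwise we join a stable menu of size $k-1$ to a stable menu of size one. In either case, we finally replace each option by an efficient one that weakly dominates it.

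**Proposition 3.** *For every problem and every $1\le k\le n$, this method yields a menu $Z$ of $k$ efficient lotteries, each on at most $n$ decisions, such that*
$$
\frac1{\rho(Z)}\le\frac nk(\ln k+3)+5\sqrt n .
$$
*It solves at most $n+22n\ln n+2$ scalar maximization problems on $\mathcal X$, and $k$ problems with a linear objective and componentwise lower bounds on $\mathcal Y$.*

### 3.3. Limits of Robustness

Define
$$\Gamma(n,k)=\sup\,1/\rho_k^*,$$
where the supremum ranges over all problems with $n$ criteria. To show that the logarithm in Proposition 3 is unavoidable, we draw scores at random from a heavy-tailed distribution.

Let $k$ be large and $n\ge k^{3/2}$, and set
$$
L=\ln k,\quad\theta=1/L,\quad c=k/L,\quad\alpha=nL^9/k,\quad\beta=n/L^9,\quad M=nk^2 .
$$
Let $\zeta$ have density $t^{-2}$ on $[1,\infty)$, and put $\xi=\zeta\,\mathbf 1\{\alpha<\zeta\le\beta\}$. Then
$$
\nu:=\mathbb E\xi=L-18\ln L,\quad \mathbb E\xi^2\le\beta,\quad \mathbb P(\xi>0)\le\frac1\alpha,\quad \mathbb P(\xi>t)\le\frac1t\ \ (t>0).\tag{2}
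$$
Let $\Xi$ be an $n\times M$ matrix of independent copies of $\xi$. Its columns are the candidate actions. For a tuple $P=(p^1,\dots,p^k)$ of probability vectors on the columns, write $m_i(P)=\max_j(\Xi p^j)_i$.

The first lemma says that no menu lifts the harmonic mean of the $m_i$ much above $k$.

**Lemma 3.** *If $k$ exceeds an absolute constant and $n\ge k^{3/2}$, then with probability at least $3/4$, every tuple $P$ satisfies*
$$\sum_{i\in\mathcal N}\frac1{m_i(P)+c}\ge(1-8\theta)\frac nk .$$

An unfavorable weighting will put weight close to $1/(m_i+c)$ on most criteria in the support of one column. To treat all menus at once, we discretize these weights and the weighted scores of the options. A *pattern* is a pair $(w,A)$, where $w\in[0,L/k]^n$ has entries in $k^{-2}\mathbb Z$, the matrix $A\in[0,1]^{k\times n}$ has entries in $k^{-1}\mathbb Z$, and
$$
\sum_i w_i\ge(1-9\theta)\frac nk,\qquad \max_j\sum_iA_{ji}\le3L^2\,\frac nk .\tag{3}
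$$
A vector $y\in\mathbb R^n_+$ is a *witness* for the pattern if $\sum_iy_i\le2nL$ and some subset $I$ of its support satisfies
$$
\max_j\sum_{i\in I}A_{ji}\le1+\theta,\qquad\sum_{i\in I}w_iy_i\ge(1-11\theta)\,\nu\,\frac nk .\tag{4}
$$

**Lemma 4.** *If $k$ exceeds an absolute constant and $n\ge k^{3/2}$, then with probability at least $3/4$, every pattern has a witness among the columns of $\Xi$.*

**Proposition 4.** (i) *For $1\le k\le n$, we have $\Gamma(n,k)\ge\max\{n/k,\ \sqrt n/12\}$.* (ii) *There is an absolute constant $k_0$ such that, for $k_0\le k\le n$,*
$$\Gamma(n,k)\ge\frac nk(\ln k-19\ln\ln k).$$
*Each of these bounds is established by a problem with a finite action set.*

### 3.4. The Optimal Guarantee

Propositions 3 and 4 combine to give the main result.

**Proposition 5.** *Uniformly for $1\le k\le n$,*
$$
\Gamma(n,k)=\Theta\Big(\frac{n\ln(2k)}k+\sqrt n\Big).
$$
*If $k\to\infty$ and $k=o(\sqrt n\ln n)$, then*
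$$
\Gamma(n,k)=(1+o(1))\,\frac{n\ln k}{k}.
$$
*The method of Section 3.2 attains both rates.*

For comparison, $\Gamma(n,1)=n$. The lower bound is Proposition 4(i), and the starting lottery of the exchange procedure has index at least $1/n$. The next result gives the number of options needed for a prescribed guarantee.

**Corollary 1.** *Let $6\sqrt n\le\tau\le n/2$, and let $K$ be the smallest $k$ such that every problem with $n$ criteria has a menu of $k$ lotteries with index at least $1/\tau$. Then $K=\Theta\big(\frac n\tau\ln\frac n\tau\big)$. If $\tau/\sqrt n\to\infty$ and $n/\tau\to\infty$, then $K=(1+o(1))\frac n\tau\ln\frac n\tau$.*

**Remark 2.** Optimality here refers to the worst case over problems. In a particular problem, a stable menu need not maximize $\rho$. The constants $3$, $5$, and $19$ have not been optimized, and our proof gives a very large $k_0$.

## 4. Discrete Applications

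### 4.1. Finite Action Set

Suppose $J$ alternatives are given by a table of scores. A stability test evaluates $D$ at $Jn$ pairs, so the exchange procedure takes $O(Jn^3\ln(2n))$ arithmetic operations and evaluations of the logarithm. The efficiency step consists of $k$ linear programs. On an infinite action set, the stability test is in general a nonconcave global maximization problem.

### 4.2. Scenario Reduction

Let $\mathcal U\subset\mathbb R^n_+$ be a compact convex set of demand vectors on which no coordinate vanishes identically. Take $\mathcal X=\mathcal U$, and let $f$ be the identity. For $n\ge2$, Equation (1) and Proposition 3 provide $k=\lceil\sqrt n\ln n\rceil$ scenarios $z^j\in\mathcal U$ and a factor $\tau=O(\sqrt n)$ such that every demand in $\mathcal U$ is dominated by a point of $\tau\operatorname{co}\{z^1,\dots,z^k\}$.

Ben-Tal et al. (2020) use dominating sets with $n+1$ vertices to approximate two-stage robust covering problems within $O(\sqrt n)$. Our result gives a dominating set with a scaling factor of the same order and only $\lceil\sqrt n\ln n\rceil$ vertices. By Proposition 5, $o(\sqrt n\ln n)$ vertices do not suffice in general.

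## 5. Conclusion

The boundary representation and the augmentation method for relatively robust decisions extend to menus. For $k\le n$ lotteries, or $k\le n$ decisions in a convex problem with concave criteria, the best general guarantee has order $\min\{k/(n\ln2k),1/\sqrt n\}$. It is reached by working with the product of the criterion-specific performance ratios, whereas maximizing their minimum can forfeit the whole benefit of a menu. We have not determined the leading constant for fixed $k\ge2$, or for $k$ of order $\sqrt n\ln n$ and above.

## Appendix. Proofs

**Proof of Proposition 1.** If $m_i=0$ for some $i$, the weight $e_i$ attains $\rho(Z)=0$. Otherwise
$$Q=\{w\in\mathbb R^n_+:\ w\cdot z^j\le1\text{ for all }j\}$$
is a polytope, and homogeneity gives $1/\rho(Z)=\max_QF^*$. The convex function $F^*$ attains this maximum at a nonzero vertex. At a vertex, $n$ linearly independent constraints are active, and at most $k$ of them come from the options. Hence at least $n-k$ components vanish, and normalizing the vertex proves the first claim.

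Finally, $\max_QF^*=\max_x\max_{w\in Q}w\cdot f(x)$. Linear programming duality for the inner maximum gives Equation (1). □

**Proof of Proposition 2.** The index $\rho$ is nondecreasing, and $\mu$ is strictly increasing, in every component of every option. Thus the options of $Z_\varepsilon$ are efficient. For the same reason, any menu $\bar Z$ that maximizes $\mu$ among the maximizers of $\rho$ is robust. Such a menu exists by compactness.

Since $\mu\ge\min_i\phi_i\ge\rho$, we have
$$\rho(Z_\varepsilon)+\varepsilon\mu(Z_\varepsilon)\ge\Phi_\varepsilon(Z_\varepsilon)\ge\Phi_\varepsilon(\bar Z)\ge\rho(\bar Z),$$
which gives the error bound. The middle inequality and $\rho(Z_\varepsilon)\le\rho(\bar Z)$ also imply $\mu(Z_\varepsilon)\ge\mu(\bar Z)$. By continuity, every accumulation point maximizes $\rho$, and it maximizes $\mu$ among the maximizers of $\rho$. It is therefore robust. □

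**Proof of Lemma 1.** Let $m_i'$ be the best scores after the exchange. If $i\notin B_j$, the option assigned to $i$ is unchanged, so $m_i'\ge\max\{m_i,\eta f_i(x)\}$. If $i\in B_j$, then
$$m_i'\ge(1-\eta)m_i+\eta f_i(x)\ge(1-\eta)\max\{m_i,\eta f_i(x)\}.$$
The new menu is therefore positive. Summing $\ln(m_i'/m_i)$ over $i$ and using $|B_j|\le b$ shows that $W$ rises by at least $D(x,\eta)$.

The starting menu has $\phi_i\ge1/n$ for all $i$, so initially $W\ge-n\ln n$. Since $W\le0$ throughout, at most $11n\ln n$ exchanges occur. □

**Proof of Lemma 2.** Put $\gamma=1/11$, so that $e^{1+\gamma}<3$, and define
$$
\Pi_l=\Big(1+\frac bl\Big)^l\Big(1+\frac lb\Big)^b=\exp\int_0^l\ln\Big(1+\frac bt\Big)dt .
$$
Stability at $\eta=l/(b+l)$ gives
$$
u_{(1)}\cdots u_{(l)}\le e^\gamma\eta^{-l}(1-\eta)^{-b}=e^\gamma\,\Pi_l,\qquad l\in\mathcal N.\tag{A.1}
$$
As $(1+r/b)^b\le e^r$, it follows that $u_{(r)}^r\le e^{\gamma+r}(1+b/r)^r$. This proves the first inequality.

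For the second, we pass from products to sums as in Weyl (1949). Let $v_1=e^\gamma\Pi_1$ and $v_l=\Pi_l/\Pi_{l-1}$ for $l\ge2$. We may assume $u_{(r)}>0$, since zero terms can be dropped and the claimed bound increases with $r$. By (A.1) and the inequality of arithmetic and geometric means,
$$S_l:=\sum_{s=1}^l\Big(\frac{v_s}{u_{(s)}}-1\Big)\ge0,\qquad l\le r.$$
Summation by parts yields
$$
\sum_{l=1}^r(v_l-u_{(l)})=u_{(r)}S_r+\sum_{l=1}^{r-1}(u_{(l)}-u_{(l+1)})S_l\ge0 .
$$
By Jensen's inequality, $v_l\le\int_{l-1}^l(1+b/t)\,dt$ for $l\ge2$, and
$$v_1=e^{1+\gamma}\exp\int_0^1\ln(b+t)\,dt\le3\Big(b+\frac12\Big).$$
Hence $\sum_{l\le r}v_l\le3b+\frac32+(r-1)+b\ln r$, as required. □

**Proof of Proposition 3.** Fix $x\in\mathcal X$. We exhibit feasible coefficients for Equation (1).

*Case 1: $k\le4\sqrt n$.* Let $a_j=\max_{i\in B_j}u_i(x)$, where an empty maximum is zero. For $i\in B_j$ we have $a_jz_i^j\ge f_i(x)$, so $a$ is feasible. The classes are disjoint, so Lemma 2 gives
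$$\sum_ja_j\le\sum_{l=1}^ku_{(l)}\le\frac nk(\ln k+3)+k+\frac12 .$$
The claim follows from $k+\frac12\le5\sqrt n$.

*Case 2: $k>4\sqrt n$.* Since $k\le n$, we have $\sqrt n>4$ and $k>16$. Let $z^0$ be the stable menu of size one. Put $r=\lfloor\sqrt n\rfloor$ and $a_0=3+3\sqrt n$. The first inequality of Lemma 2, with $b=n$ and index $r+1$, shows that
$$\mathcal J=\{i\in\mathcal N:f_i(x)>a_0z_i^0\}$$
has at most $r$ elements.

Let $B_j$ and $u_i$ refer to the stable menu of size $k-1$, and put $a_j=\max_{i\in B_j\cap\mathcal J}u_i(x)$ for $1\le j\le k-1$. Then $(a_0,\dots,a_{k-1})$ is feasible, and Lemma 2 gives
$$\sum_{j=0}^{k-1}a_j\le\frac72+4\sqrt n+\frac n{k-1}(\ln r+3).$$
Here $7/2\le\sqrt n$. Moreover, $\ln r\le\ln k-\ln4$ and $\ln k+3\le k\ln4$ together imply $(\ln r+3)/(k-1)\le(\ln k+3)/k$. This proves the bound.

*Efficiency and effort.* Replace each option $z$ by a maximizer of $\sum_iy_i/f_i^*$ on $\{y\in\mathcal Y:y\ge z\}$. The new option is efficient, and the index does not fall. An efficient point is not interior to $\mathcal Y$, so it lies in a supporting hyperplane. It is then a convex combination of points of $f(\mathcal X)$ in that hyperplane, and by Carathéodory's theorem $n$ of them suffice. Apart from these $k$ problems, the method maximizes the $n$ criteria and makes at most two runs, each with at most $11n\ln n+1$ stability tests. □

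In the next two proofs, and in the proof of Proposition 4(ii), $k$ exceeds an absolute constant that does not depend on $n$. In particular, $L/2\le\nu\le L$.

**Proof of Lemma 3.** *Step 1: One row and one tuple.* Let $\xi_1,\dots,\xi_M$ be the entries of a row. For a fixed probability vector $p$, put $X_s=p_s\xi_s$ and $S=\sum_sX_s$, and let $v\ge c$. By (2), some $X_s$ exceeds $(1-\theta)v$ with probability at most $1/((1-\theta)v)$. If none does and $S>v$, then
$$\sum_{s\ne s'}X_sX_{s'}=\sum_sX_s(S-X_s)\ge\theta v^2 .$$
The left side has mean at most $\nu^2\le L^2$. Markov's inequality therefore gives
$$
\mathbb P(S>v)\le\frac1{(1-\theta)v}+\frac{L^3}{v^2}\le\frac{1+2\theta}v .
$$

Now fix a tuple $P$. Decreasing events in independent random variables are positively correlated (Harris 1960, Esary et al. 1967). Hence, for $v\ge c$,
$$
\mathbb P(m_i(P)\le v)\ge\Big(1-\frac{1+2\theta}v\Big)^k\ge e^{-(1+3\theta)k/v}.
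$$
The last step uses $\ln(1-t)\ge-t/(1-t)$ with $t=(1+2\theta)/v\le2L/k$. Restricting the next integral to $v\ge c$ and substituting $t=k/v$, we obtain
$$
\mathbb E\,\frac k{m_i(P)+c}=\int_0^\infty\frac{k\,\mathbb P(m_i(P)\le v)}{(v+c)^2}\,dv\ge\int_0^L\frac{e^{-(1+3\theta)t}}{(1+\theta t)^2}\,dt\ge\int_0^Le^{-(1+5\theta)t}dt .
$$
The last integral is at least $(1-1/k)/(1+5\theta)\ge1-6\theta$.

*Step 2: Simple tuples.* Let $H=\lceil n/(kL^6)\rceil$. Since $n\ge k^{3/2}$, we have $H\le2n/(kL^6)\le M$. Also, $M/H\le k^3L^6$. Call $P$ *simple* if all its entries are multiples of $1/H$. The number of simple tuples is
$$\binom{M+H-1}{H}^k\le\Big(\frac{2eM}H\Big)^{kH}\le k^{4kH}\le e^{8n/L^5}.$$
For fixed $P$, the $n$ variables $k/(m_i(P)+c)$ are independent and lie in $[0,L]$. By the inequality of Hoeffding (1963), their sum falls more than $\theta n$ below its mean with probability at most $e^{-2\theta^2n/L^2}=e^{-2n/L^4}$. A union bound shows that, with probability at least $3/4$,
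$$
\sum_i\frac1{m_i(P)+c}\ge(1-7\theta)\frac nk\quad\text{for all simple }P.\tag{A.2}
$$

*Step 3: All tuples.* Fix a matrix $\Xi$ satisfying (A.2), and let $P$ be arbitrary. Let $\tilde p^j$ be the empirical distribution of $H$ independent draws from $p^j$. The resulting tuple $\tilde P$ is simple.

For a given $i$, choose $j$ attaining $m_i=m_i(P)$, and put $V=(\Xi\tilde p^j)_i+c$. Then $c\le V\le m_i(\tilde P)+c$. The mean of $V$ is $\bar V=m_i+c$. Its variance is at most $\beta m_i/H$, because the entries of $\Xi$ lie in $[0,\beta]$. The identity
$$\frac1V=\frac1{\bar V}-\frac{V-\bar V}{\bar V^2}+\frac{(V-\bar V)^2}{\bar V^2V}$$
now gives
$$
\mathbb E\,\frac1{m_i(\tilde P)+c}\le\frac1{\bar V}+\frac{\beta m_i}{H\bar V^2c}\le\frac1{\bar V}+\frac\beta{Hc^2}\le\frac1{m_i+c}+\frac\theta k .
$$
Summing over $i$ and applying (A.2) to $\tilde P$ proves the lemma. □

**Proof of Lemma 4.** Fix a pattern, and let $y$ be a random column with support $T$. By (2) and (3),
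$$
\mathbb E\sum_{i\in T}A_{ji}\le3L^{-7}\quad\text{for every }j.\tag{A.3}
$$
Call $i\in\mathcal N$ *blocked* if there is a $j$ with $A_{ji}>\theta$ and $\sum_{i'\in T\setminus\{i\}}A_{ji'}>\theta$. We bound the probabilities of four unfavorable events.

(a) *The sum $\sum_iy_i$ exceeds $2nL$.* By Markov's inequality, this has probability at most $1/2$.

(b) *The sum $\sum_iw_iy_i$ is less than $(1-10\theta)\nu n/k$.* Its mean is at least $(1-9\theta)\nu n/k$, and its variance is at most $n(L/k)^2\beta=(n/k)^2L^{-7}$. Since $\theta\nu\ge1/2$, Chebyshev's inequality bounds the probability by $4L^{-7}$.

(c) *For some $j$, the sum $R_j=\sum_{i\in T:\,A_{ji}\le\theta}A_{ji}$ exceeds one.* We have $e^{2t}-1\le7t$ on $[0,1]$. Applying this with $t=LA_{ji}$, and using independence and (A.3), gives
$$\mathbb Ee^{2LR_j}\le\exp(7L\,\mathbb ER_j)\le\exp(21L^{-6})\le2 .$$
Thus $\mathbb P(R_j>1)\le2/k^2$ for each $j$, and the event has probability at most $2/k$.

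(d) *The sum $\sum_{i\text{ blocked}}w_iy_i$ exceeds $\theta\nu n/k$.* By (3), at most $3L^3n$ pairs $(j,i)$ have $A_{ji}>\theta$. By (A.3) and Markov's inequality, each such pair blocks $i$ with probability at most $3L^{-6}$. Whether $i$ is blocked is independent of $y_i$. Hence the sum has mean at most
$$\frac Lk\,\nu\cdot3L^3n\cdot3L^{-6}=9L^{-2}\,\nu\,\frac nk ,$$
and the event has probability at most $9/L$.

With probability at least $1/3$, none of these events occurs. In that case let $I$ consist of the unblocked elements of $T$. The second inequality in (4) holds because (b) and (d) fail. For the first, fix $j$. If some $i\in I$ has $A_{ji}>\theta$, the other terms total at most $\theta$, since $i$ is unblocked. The sum is then at most $1+\theta$. Otherwise it is at most $R_j\le1$. As (a) also fails, $y$ is a witness.

There are at most $(kL+1)^n(k+1)^{kn}\le e^{2nkL}$ patterns, and the columns are independent. The probability that some pattern has no witness is therefore at most $e^{2nkL}(2/3)^{nk^2}\le1/4$. □

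**Proof of Proposition 4.** Duplicating a criterion leaves every performance index unchanged, since weight on the copy can be moved to the original. It therefore suffices to construct problems with at most $n$ criteria.

(i) If the outcomes are $e_1,\dots,e_n$, every menu has $\sum_im_i\le k$. Hence $\rho\le\min_i\phi_i\le k/n$.

The bound $\sqrt n/12$ is trivial for $n\le144$. For larger $n$, Bertrand's postulate gives a prime $q$ with $\sqrt n/2<q\le\sqrt n$. Let the criteria be the points of $\mathbb F_q^2$. Let the outcomes be the indicator vectors of the graphs of the $q^3$ polynomials of degree at most two. Given $k$ lotteries, some graph has probability at most $k/q^3$ in each of them. Let $w$ be its indicator vector, so that $F^*(w)=q$. Distinct graphs share at most two points, and $k\le n<4q^2$. Therefore
$$w\cdot z^j\le2+k/q^2\le6\quad\text{for all }j,$$
and $\rho\le6/q\le12/\sqrt n$.

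(ii) If $n<k^{3/2}$, then $(n/k)\ln k\le\sqrt n\,k^{-1/4}\ln k\le\sqrt n/12$, and part (i) applies. Assume now that $n\ge k^{3/2}$, and fix a matrix $\Xi$ satisfying the conclusions of Lemmas 3 and 4.

Take as actions the columns whose sum is at most $2nL$. There is at least one, because the pattern $w\equiv1/k$, $A=0$ has a witness. Some criteria may vanish on all these actions. We keep them during the calculation and discard them afterward, which is harmless because the weight constructed below is zero on them.

Let $Z$ be any menu of size $k$. Round $1/(m_i+c)$ down to a multiple $w_i$ of $k^{-2}$. Then round $w_iz_i^j\le1$ up to a multiple $A_{ji}$ of $k^{-1}$. We have $w_i\le L/k$. Lemma 3 and the bound on the column sums give
$$
\sum_iw_i\ge(1-8\theta)\frac nk-\frac n{k^2}\ge(1-9\theta)\frac nk,\qquad\sum_iA_{ji}\le\frac Lk\cdot2nL+\frac nk\le3L^2\,\frac nk .
$$
So $(w,A)$ is a pattern. By Lemma 4 it has a witness $y$ among the columns, and $y$ is one of the actions. With $I$ as in (4), let $w^I$ equal $w$ on $I$ and zero elsewhere. Then
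$$\max_j\,w^I\cdot z^j\le1+\theta,\qquad F^*(w^I)\ge w^I\cdot y\ge(1-11\theta)\,\nu\,\frac nk .$$
Since $Z$ was arbitrary,
$$
\frac1{\rho_k^*}\ge(1-12\theta)\,\nu\,\frac nk\ge(L-18\ln L-12)\frac nk\ge(L-19\ln L)\frac nk .\qquad\square
$$

**Proof of Proposition 5.** Proposition 3 gives the upper bounds. For $k$ above an absolute constant, Proposition 4(ii) gives $\Gamma\ge n\ln(2k)/(2k)$. For the remaining $k$, the bound $\Gamma\ge n/k$ has the same order. Together with $\Gamma\ge\sqrt n/12$, this proves the first statement.

For the second, it remains to check that $\sqrt n=o(n\ln k/k)$, that is, $k/(\sqrt n\ln k)\to0$. This quantity is at most $n^{-1/4}$ if $3\le k\le n^{1/4}$, and at most $4k/(\sqrt n\ln n)$ if $k>n^{1/4}$. □

**Proof of Corollary 1.** Put $t=n/\tau\ge2$. The assumptions force $n\ge144$, so Proposition 3 gives $\Gamma(n,n)\le6\sqrt n$, and hence $K\le n$. Proposition 4(i) gives $K\ge t$. Proposition 5 then gives $K=\Omega(t\ln(2K))=\Omega(t\ln t)$. If $t\to\infty$, Proposition 4(ii) gives $K\ge(1-o(1))\,t\ln K\ge(1-o(1))\,t\ln t$.

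Conversely, let $k=\lceil Ct\ln t\rceil$. For a large absolute constant $C$, we have $(n/k)(\ln k+3)\le\tau/6$, while $5\sqrt n\le5\tau/6$. Thus $K\le k$, by Proposition 3 if $k\le n$ and trivially otherwise. If $t\to\infty$ and $\sqrt n=o(\tau)$, then for any fixed $C>1$ the bound in Proposition 3 equals $(1/C+o(1))\tau$. Hence $K\le(1+o(1))\,t\ln t$. □
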